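# Plausible Deniability of Many Models with One Error Metric

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rass, König, Wachter, Egger and Hobisch showed that a trained model can be made locally optimal on random decoy data by crafting a norm for the error vector. Their construction spends one norm on one model. We determine how many models a single norm can serve. Consider linear regression with $d$ parameters and independent Gaussian decoy sets of $n$ records, each labelled by its model plus noise. The answer is
$$2^n\binom{n+d}{d}^{-1/2},$$
up to a factor $2^{O(\sqrt n)}$. Below this number, one norm makes every model the unique optimum on its decoys, with high probability. Above it, no norm does. We also find the threshold for every other nondegenerate centered Gaussian source. For arbitrary decoy inputs we prove a birthday bound of about $2^{(n-d)/2}$ models, which is optimal up to polynomial factors when $n\le 2d$. The same method makes exponentially many shallow ReLU networks globally optimal under one norm.

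## 1 Introduction

Suppose that Alice runs a training pipeline and has handed many of its models to Bob. Bob believes that one of them was fitted to confidential records. Rass et al. [13] offer Alice a defense: she samples decoy records and designs a norm under which the model locally minimizes the error on them. Now let Bob ask about a second model, and a third. A pipeline has one error metric, so Alice cannot credibly present a new norm each time. She needs one norm that explains everything she has released.

The norm is compared to a secret key in [13], and our question is how often this key can be reused. Each further model constrains the norm, but the set of all norms is infinite-dimensional. It is therefore not clear that Bob can ever force a contradiction.

We prove that he can, and we find the number of models he needs, with the exact exponential rate. This gives both an extension of [13] from one model to exponentially many and a limit that no other construction of a norm can pass.

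Section 3 shows that norms with a short description fail early. Section 4 states the main results, and Section 5 evaluates them. Section 6 discusses earlier work, and Section 7 lists limitations. All proofs are in the Appendix.

### 1.1 Problem Setting

We write $|\cdot|$ for the Euclidean length, $u\cdot v$ for the inner product, and $\|\cdot\|$ for a norm on $\mathbb R^n$ that Alice designs. The symbol $\chi_k$ denotes the length of a standard Gaussian vector in $\mathbb R^k$, and $\mathrm e$ is Euler's number.

As in [13], training a model $f(\cdot,p)$, $p\in\mathbb R^d$, on records $(x_r,y_r)_{r=1}^n$ means minimizing $\|e(p)\|$, where
$$e(p)=\big(y_r-f(x_r,p)\big)_{r=1}^n .$$
We assume $n>d$ and put $c=n-d$. First, $K$ models are fixed. Next, a decoy set is sampled independently for each. Finally, Alice sees all the decoys and chooses her norm.

### 1.2 Some Applications

**Releasing families of models.** A provider may publish one model per customer or per day. Our positive results let all of them be denied with a single error metric.

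**Auditing a secret loss.** An auditor may receive models and their alleged training sets while the loss stays a trade secret. Our threshold says when random decoys become inconsistent with every norm that the provider could be hiding.

## 2 Definitions

### 2.1 Claims and Joint Deniability

**Definition 1 (Claim).** A *claim* is a model $f(\cdot,p^*)$ together with $n$ decoy records. A norm *explains* the claim if
$$\|e(p^*)\|<\|e(p)\|\quad\text{for all }p\text{ with }e(p)\ne e(p^*).$$
It explains the claim *locally* if this holds for all such $p$ near $p^*$.

**Definition 2 (Joint deniability).** Claims $1,\dots,K$ are *jointly deniable* if one norm explains all of them.

Intuitively, Bob can rerun every training with the same configuration and will recover Alice's predictions each time. For linear regression with a design of full rank, he recovers her parameters.

We write $e_i$ for the error vector of claim $i$ at its released parameter $p_i^*$. For linear regression, $f(x,p)=x\cdot p$, let $X_i\in\mathbb R^{n\times d}$ be the design matrix. Let $U_i=\ker X_i^\top$, let $P_i$ be the orthogonal projector onto $U_i$, and put
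$$a_i=e_i/|P_ie_i| .$$

### 2.2 Gaussian Decoys

**Definition 3 (Gaussian claim).** A linear regression claim is *Gaussian* if its records are independent samples of a nondegenerate centered Gaussian vector $(x,y)\in\mathbb R^{d+1}$. Its *misfit* $\rho\in[0,1)$ and *empirical misfit* $R\in[0,1]$ are given by
$$\rho^2=1-\frac{\min_p\mathbb E(y-x\cdot p)^2}{\mathbb E(y-x\cdot p^*)^2},\qquad R^2=1-\frac{\min_p|e(p)|^2}{|e(p^*)|^2}.$$

Thus $R^2$ is the fraction of the squared error that a least squares refit removes. Its law depends only on $n,d,\rho$ (Appendix A). We define
$$\kappa=\kappa(n,d,\rho)=1\big/\,\mathbb E\big[R^{\,n-1}\big].$$

**Example 1.** If Alice samples Gaussian inputs and labels them by her model plus independent Gaussian noise, then $\rho=0$. If she samples from the Gaussian source of her true data, then $\rho^2$ is the model's excess risk divided by its risk.

## 3 Undeniability by Counting Parameters

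To avoid suspicion, [13] recommends announcing the algebraic form of the norm beforehand. This already limits reuse. Call a family of norms $\|\cdot\|_\omega$, $\omega\in\Omega\subseteq\mathbb R^D$, *semialgebraic* if the graph of $(\omega,x)\mapsto\|x\|_\omega$ is a semialgebraic set.

**Theorem 1.** *Fix a semialgebraic family with $D$ parameters, and take $K>D/d$ independent Gaussian claims. Almost surely, no norm in the family explains all of them.*

For example, Corollary 1 of [13] uses the mean absolute value of the entries of $Ce$, for an $n\times n$ matrix $C$. Such a norm explains at most $n^2/d$ claims, however $C$ is chosen. Theorem 1 gives no bound for unrestricted norms, to which we now turn.

## 4 Joint Plausible Deniability

### 4.1 The Main Result

For $u\in U_i$, no change of parameters alters the inner product of $u$ with the error vector of claim $i$. We use such vectors as *witnesses* of optimality. The following lemma combines witnesses that do not interfere with each other into a common norm.

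**Lemma 1.** *For each $i$, let $S_i\subset\mathbb R^n$ be a finite nonempty set of vectors with $u\cdot e_i\neq0$ for $u\in S_i$. Suppose that there are $t_1,\dots,t_K>0$ with*
$$t_j\,|u\cdot e_j|<t_i\,|u\cdot e_i|\qquad(u\in S_i,\ j\ne i).\tag{1}$$
*Let $Q_i$ be the orthogonal projector onto $e_i^\perp$. For small $\eta>0$, the norm*
$$\|x\|=\max_i\ \max_{u\in S_i}\left(\frac{|u\cdot x|}{t_i|u\cdot e_i|}+\eta\,|Q_ix|\right)\tag{2}$$
*admits a $\delta>0$ such that $\|e_i+v\|\ge\|e_i\|+\delta|v|$ whenever $v$ is orthogonal to some $u\in S_i$.*

Each term of (2) has the form of the norm in [13]. Our task is to decide when the witnesses can be made compatible.

**Theorem 2.** *Let $2\le d<n$ and $\kappa=\kappa(n,d,\rho)$, and take $K$ independent Gaussian claims.*

*(a) If all misfits are at most $\rho$ and*
$$K\le\frac{\kappa}{8c\cdot 8^{\sqrt c}},$$
*then the claims are jointly deniable with probability at least $1-2^{-c}$.*

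*(b) If all misfits are at least $\rho$ and*
$$K\ge 6n^{5/2}\kappa,$$
*then with probability at least $1-\mathrm e^{-n^2}$ no norm makes every $p_i^*$ a minimizer, even a local or non-unique one.*

For a common misfit, the largest jointly deniable number of claims therefore has logarithm $\log\kappa\pm O(\sqrt c+\log n)$.

The reason for the threshold is as follows. A fixed unit witness $v$ conflicts with claim $j$, in the sense that $|v\cdot a_j|>1$, with probability about $1/\kappa$. For $K\gg\kappa$, every possible witness has a conflict, and this rules out all norms. For $K\ll\kappa$, conflicts can still be numerous, and repairing one can cause another. We choose each repair according to the chain of conflicts that led to it, so that the chain cannot return to an earlier claim. Its steps are then independent, and all chains die out.

**Corollary 1.** *Among Gaussian sources, $\kappa$ is largest at $\rho=0$, where*
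$$\kappa=\frac{\Gamma(\frac d2)\,\Gamma(n-\frac12)}{\Gamma(\frac n2)\,\Gamma(\frac{n+d-1}2)}=\Theta\!\left(\frac{n^{1/2}}{d^{3/4}}\;2^n\binom{n+d}{d}^{-1/2}\right).$$

**Remark 1.** The proof of Theorem 2(a) selects one witness per claim, so (2) has $2Kn+1$ parameters. By Theorem 1 this is optimal up to a factor $O(n/d)$.

### 4.2 Arbitrary Inputs and Nonlinear Models

We now allow any decoy inputs. Call a claim *$N$-covered* if all differences $e(p)-e(p^*)$ lie in a union of $N$ linear subspaces of dimension $d$. This property does not involve the labels. Linear regression has $N=1$.

**Theorem 3.** *Let $c\ge3$. Fix $K$ models with arbitrary decoy inputs, and label the inputs by the respective model plus independent standard Gaussian noise.*

*(a) If every claim is $N$-covered, the claims are jointly deniable with probability at least*
$$1-8c^{3/2}\,\frac{(KN)^2}{2^{c}}.$$
*If instead every error map is differentiable at $p_i^*$ with a Jacobian of rank $d$, then the bound with $N=1$ holds for the existence of one norm that explains all claims locally.*

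*(b) If $n\le2d$ and $K\ge12(c+1)^{5/2}2^{c/2}$, there are linear models and designs of full rank for which joint deniability has probability at most $\mathrm e^{-c^2}$.*

In cryptographic terms, the norm obeys a birthday bound with block length $n-d$.

**Corollary 2.** *In the setting of Theorem 3, let the models be ReLU networks with one hidden layer and $d$ parameters. They are jointly deniable with probability at least $1-8c^{3/2}K^2(n+1)^{2d}2^{-c}$. In particular, if $d\log n=o(n)$, one norm makes $2^{(1/2-o(1))n}$ networks global minimizers with probability tending to one.*

The guarantee of [13] for a nonlinear model is local, so Corollary 2 adds to it even when $K=1$.

## 5 Numerical Evaluation

The figures here are evaluations of the formulas above. If $d/n\to\alpha$ and $\rho=0$, Corollary 1 gives
$$\tfrac1n\log_2\kappa\to1-\tfrac12\big[(1+\alpha)\log_2(1+\alpha)-\alpha\log_2\alpha\big].$$
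The table lists the resulting values of $\frac1n\log_2K$.

| $\alpha$ | 0 | 0.1 | 0.25 | 0.5 | 0.75 | 0.9 |
|---|---|---|---|---|---|---|
| Gaussian inputs (exact) | 1 | 0.758 | 0.549 | 0.311 | 0.138 | 0.052 |
| Worst inputs (lower bound, exact for $\alpha\ge\frac12$) | 0.5 | 0.45 | 0.375 | 0.25 | 0.125 | 0.05 |

For $n=1000$ and $d=100$, Theorem 2 puts the transition between $2^{656}$ and $2^{787}$ models. The matrix family of Section 3 stops at $10^4$ at the latest. By Theorem 3, a surplus of only $c=100$ records suffices to deny $10^{12}$ linear models with probability above $0.99$.

## 6 Related Work

Deniability through a crafted norm is due to Rass et al. [13], who treat one claim. We know of no earlier bound, in either direction, on the number of claims that one norm can explain. Data forging [15, 6] keeps the loss fixed and searches for records that reproduce a training run. Chou et al. [4] study how undisclosed modelling choices evade audits.

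Inferring one objective from several observed optima is an inverse optimization problem [9]. Its classical form is the revealed preference theory of Afriat [1]. The passage from cycles to scale factors in Appendix B.4 is Varian's argument for homothetic preferences [16]. The closest probabilistic result we know is that of Crawford and Tian [5]: for a fixed number of observations, the empirical content of the revealed preference axiom vanishes exponentially in the number of goods. There the supporting hyperplanes are the observed budgets. Here each witness must be chosen from a $c$-dimensional space, and we find the critical number of observations.

In random geometry, Bárány and Füredi [2] proved that about $2^{n/2}$ uniform points of an $n$-dimensional ball, and not many more, are in convex position. Ellipsoid fitting [10] asks for a quadratic norm with prescribed values at random points. Neither problem prescribes the subspaces along which the points must be optimal.

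Two ideas in Appendix B.3 are borrowed. Building a norm by maximizing over sequences of operations goes back to Rota and Strang [14]. Extracting a memoryless choice from one that depends on the history is familiar from mean payoff games [7].

## 7 Conclusions

### 7.1 What Consistency Checks Can Achieve

Requiring one error metric across releases eventually defeats random decoys. Under the conditions of Theorem 3 with $N=1$, however, it takes at least about $2^{(n-d)/2}$ releases. Restricting the description of the metric is far more effective, since a semialgebraic family with $D$ parameters survives at most $D/d$ Gaussian claims.

### 7.2 Limitations

Our decoys are used exactly as sampled, their errors are Gaussian, and the norm is chosen after all of them are known. The construction for Theorem 2(a) inspects $K^{O(\sqrt c)}$ sequences, so we do not claim that it is efficient. We have not closed the subexponential gap in Theorem 2, nor determined the worst decoy inputs for $n>2d$.

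## References

1. S. N. Afriat. The construction of utility functions from expenditure data. *Int. Econ. Rev.* 8:67–77, 1967.
2. I. Bárány and Z. Füredi. On the shape of the convex hull of random points. *Probab. Theory Related Fields* 77:231–240, 1988.
3. J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
4. C. C. Chou, B. Huynh, A. Koenecke and E. T. Chin. Adversarial multiplicity: cherry-picked models and the limits of disclosure. arXiv:2611.07378, 2026.
5. I. Crawford and L. Tian. The empirical content of revealed preference in high dimensions. arXiv:2605.29361, 2026.
6. R. Dixit, Y. Hui and R. Saab. The measure of deception: an analysis of data forging in machine unlearning. arXiv:2509.05865, 2025.
7. A. Ehrenfeucht and J. Mycielski. Positional strategies for mean payoff games. *Int. J. Game Theory* 8:109–113, 1979.
8. H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20:1893–1901, 1992.
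9. A. Keshavarz, Y. Wang and S. Boyd. Imputing a convex objective function. *IEEE Int. Symp. on Intelligent Control*, 2011.
10. T. Misiakiewicz and G. G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184, 2026.
11. R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.
12. A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34:335–343, 1973.
13. S. Rass, S. König, J. Wachter, M. Egger and M. Hobisch. Supervised machine learning with plausible deniability. arXiv:2106.04267, 2021.
14. G.-C. Rota and G. Strang. A note on the joint spectral radius. *Indag. Math.* 22:379–381, 1960.
15. A. Thudi, H. Jia, I. Shumailov and N. Papernot. On the necessity of auditable algorithmic definitions for machine unlearning. *USENIX Security*, 2022.
16. H. R. Varian. Non-parametric tests of consumer behaviour. *Rev. Econ. Stud.* 50:99–110, 1983.

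## A Distributions of Gaussian Claims

Throughout the Appendix we discard events of probability zero.

### A.1 A Normal Form

Rescaling the error vector, or changing coordinates in the feature space, does not affect which norms explain a claim. Scale the errors to unit variance, regress the features on the error, and whiten what remains. A Gaussian claim then takes the form
$$X=e\,b^\top+Z,\qquad |b|^2=\rho^2/(1-\rho^2),\tag{3}$$
where $b\in\mathbb R^d$ is fixed and all entries of $e$ and $Z$ are independent standard Gaussians.

We use the following form of the inverse Wishart identity [11, Section 3.2].

**Fact.** *Fix a subspace $G\subseteq\mathbb R^n$ of dimension $\nu-1\ge d$ and a vector $\xi\in\mathbb R^d$. The shortest $z\in G$ with $Z^\top z=\xi$ has $|z|^2$ distributed as $|\xi|^2/\chi^2_{\nu-d}$.*

The shortest $u$ with $X^\top u=0$ and $u\cdot e=1$ has length $1/|Pe|$, where $P$ projects onto $\ker X^\top$. Write $u=e/|e|^2+z$, and apply the Fact to $G=e^\perp$, conditionally on $e$ and $Z^\top e$. Since $1-R^2=|Pe|^2/|e|^2$, we obtain, for a claim with $\nu$ records,
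$$\frac1{1-R_\nu^2}\ \overset{\text{law}}=\ 1+\frac{|g+\chi_\nu b|^2}{\chi^2_{\nu-d}}.\tag{4}$$
Here $g\sim N(0,I_d)$, and the three random variables on the right are independent.

The Poisson expansion of the noncentral chi-square law turns (4) into Fisher's law of the multiple correlation coefficient [11, Section 5.2]. Let $J$ be Poisson with the random mean $|b|^2\chi_\nu^2/2$. Given $J$,
$$R_\nu^2\sim\mathrm{Beta}\big(\tfrac d2+J,\tfrac{\nu-d}2\big).\tag{5}$$
Equivalently, $R_\nu^2$ has a density proportional to
$$x^{d/2-1}(1-x)^{(\nu-d)/2-1}\,{}_2F_1\big(\tfrac\nu2,\tfrac\nu2;\tfrac d2;\rho^2x\big).\tag{6}$$

### A.2 The Probability of a Conflict

Put $\gamma(x)=\Gamma(x+\frac12)/\Gamma(x)$. This function is increasing and satisfies $\gamma(x)\gamma(x+\frac12)=x$, so $\gamma(x)\le\sqrt x$.

Let $\phi_\nu\in[0,\pi/2]$ be the angle between a fixed line and a uniform direction in $\mathbb R^\nu$. With $q=(\nu-1)/2$ we have $\sin^2\phi_\nu\sim\mathrm{Beta}(q,\frac12)$. Hence, for $0\le x\le1$,
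$$\Pr(\sin\phi_\nu<x)=\frac{x^{\nu-1}}{B(q,\frac12)}\int_0^1t^{q-1}(1-x^2t)^{-1/2}\,dt .$$
The integral lies between $1/q$ and $B(q,\frac12)$, and $qB(q,\frac12)=\sqrt\pi\,\gamma(\nu/2)\le\sqrt{2\nu}$. Therefore
$$x^{\nu-1}/\sqrt{2\nu}\ \le\ \Pr(\sin\phi_\nu<x)\ \le\ x^{\nu-1}.\tag{7}$$

For independent $\phi_\nu$ and $R_\nu$, define
$$W_\nu=\ln\frac{\cos\phi_\nu}{\sqrt{1-R_\nu^2}} .$$
By rotation invariance, the direction of $e$ is uniform and independent of $R$. So $\ln|v\cdot a_j|$ has the law of $W_n$ for every fixed unit vector $v$. Write $\kappa_\nu=\kappa(\nu,d,\rho)$, and set $R_d=\kappa_d=1$.

**Lemma 2.** *Let $\nu>d\ge2$.*

1. *$W_\nu$ is stochastically increasing in $\rho$ and decreasing in $\nu$.*
2. *$1/(\sqrt{2\nu}\,\kappa_\nu)\le\Pr(W_\nu>0)\le1/\kappa_\nu$.*
3. *$\kappa_\nu\le2\kappa_{\nu-1}$. In particular, $\kappa_n\le2^c$.*
4. *If $\nu-d$ is even and $1<\Lambda\le\ln\kappa_\nu$, there is an $s>0$ with $\mathbb E\,\mathrm e^{sW_\nu}\le\Lambda\,\mathrm e^{1-\Lambda}$.*

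*Proof.* (1) The variable $J$, and hence $R_\nu$, increases stochastically with $\rho$. Also, $\mathrm e^{W_\nu}$ has the law of the absolute first entry of $e$ divided by $\min_p|e(p)|$. Adding a record cannot decrease this denominator.

(2) The event $W_\nu>0$ is the event $\sin\phi_\nu<R_\nu$. Apply (7).

(3) For $\nu\ge d$, (5) gives
$$\mu_\nu(j):=\mathbb E[R_\nu^{\nu-1}\mid J=j]=\frac{\Gamma(\frac{\nu+d-1}2+j)\,\Gamma(\frac\nu2+j)}{\Gamma(\frac d2+j)\,\Gamma(\nu+j-\frac12)}.\tag{8}$$
Since $d\ge2$,
$$\frac{\mu_{\nu+1}(j)}{\mu_\nu(j)}=\frac{\gamma(\frac{\nu+d-1}2+j)\,\gamma(\frac\nu2+j)}{\nu+j-\frac12}\ge\frac{\frac\nu2+j}{\nu+j-\frac12}\ge\frac12 .$$
Moreover, $\mu_{\nu+1}(j)$ increases with $j$, and $J$ increases stochastically with $\nu$. Averaging gives $1/\kappa_{\nu+1}\ge1/(2\kappa_\nu)$.

(4) We first show that $W_\nu$ has a log-concave density. Let $k=(\nu-d)/2$, a positive integer. Euler's transformation gives
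$${}_2F_1\big(\tfrac\nu2,\tfrac\nu2;\tfrac d2;z\big)=(1-z)^{d/2-\nu}\,\Psi(z),\qquad \Psi(z)={}_2F_1\big(-k,-k;\tfrac d2;z\big)=\sum_{j=0}^k\psi_jz^j,$$
with $\psi_0,\dots,\psi_k>0$. The ratio $\Psi'(z)/\Psi(z)$ is the average of the numbers $(k-j)^2/(d/2+j)$, $0\le j\le k$, with weights $\psi_jz^j$. These numbers decrease in $j$, and increasing $z$ shifts the weights toward larger $j$. So $\ln\Psi$ is increasing and concave on $[0,\infty)$.

By (6), the density of $-\ln(1-R_\nu^2)$ at $y>0$ is proportional to
$$(1-\mathrm e^{-y})^{d/2-1}\cdot\mathrm e^{-ky}\cdot(1-\rho^2+\rho^2\mathrm e^{-y})^{d/2-\nu}\cdot\Psi\big(\rho^2(1-\mathrm e^{-y})\big).$$
All four factors are log-concave. For the first this uses $d\ge2$. The third is a negative power of a log-convex function, and the fourth has a concave argument.

The density of $-\ln\cos^2\phi_\nu$ is proportional to $\mathrm e^{-y/2}(1-\mathrm e^{-y})^{(\nu-3)/2}$, which is log-concave too. Convolutions and tail integrals preserve log-concavity [12], so $x\mapsto\ln\Pr(W_\nu>x)$ is concave.

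This function is strictly decreasing. Its tangent at $0$, together with part (2), yields an $s_0>0$ such that
$$\Pr(W_\nu>x)\le\mathrm e^{-\Lambda-s_0x}\qquad\text{for all real }x.$$
Thus $s_0W_\nu+\Lambda$ is stochastically dominated by a standard exponential variable. With $\theta=1-1/\Lambda$ and $s=\theta s_0$, we get
$$\mathbb E\,\mathrm e^{sW_\nu}\le\frac{\mathrm e^{-\theta\Lambda}}{1-\theta}=\Lambda\,\mathrm e^{1-\Lambda}.\qquad\square$$

## B Proofs

### B.1 Proof of Theorem 1

If $p^*$ minimizes the error in the norm $\|\cdot\|_\omega$, then some subgradient $u$ of this norm at $e$ satisfies $X^\top u=0$. Since $e\ne0$, also $u\neq0$.

Fix $\omega$. Subdifferentials are monotone, so $(e,u)\mapsto e+u$ is injective on the set of pairs in which $u$ is a subgradient at $e$. This set therefore has dimension at most $n$. For each $u\ne0$, the matrices with $X^\top u=0$ form a space of dimension $nd-d$.

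All these sets are semialgebraic, jointly in $\omega$, so the usual dimension count for fibers and projections applies [3]. The tuples $(X_i,e_i)_{i\le K}$ with nonzero errors that are explained by some $\omega$ form a set of dimension at most
$$D+K(n+nd-d)<K(n+nd).$$
This set has Lebesgue measure zero, and the claims have a joint density. $\square$

### B.2 Proof of Lemma 1

Each term of (2) is a norm, since $Q_i$ vanishes only on multiples of $e_i$ and $u\cdot e_i\ne0$. So their maximum is a norm.

At $x=e_j$, the terms with $i=j$ equal $1/t_j$. By (1), all other terms are smaller once $\eta$ is small. Hence $\|e_j\|=1/t_j$ for all $j$. If $v\perp u$ with $u\in S_i$, the corresponding term gives
$$\|e_i+v\|\ge\|e_i\|+\eta|Q_iv| .$$
Finally, $Q_i$ is injective on $u^\perp$, and there are finitely many pairs $(i,u)$. This provides $\delta$. $\square$

### B.3 Proof of Theorem 2

#### B.3.1 Constructing the Norm

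Let $\ell$ be the integer in $[\sqrt{2c},\sqrt{2c}+2)$ for which $c-\ell$ is even. Put
$$\nu=n-\ell,\qquad\Lambda=\ln(\kappa/2^\ell).$$
Since $K\ge1$, the hypothesis and Lemma 2(3) give $8c\cdot8^{\sqrt c}\le\kappa\le2^c$. It follows that $c\ge3+3\sqrt c\ge\ell+2$ and $1<\Lambda\le c\ln2$. Lemma 2(3) also gives $\Lambda\le\ln\kappa_\nu$. By Lemma 2(4), there is an $s>0$ with
$$\mathbb E\,\mathrm e^{sW_\nu}\le 2c\cdot2^\ell/\kappa.\tag{9}$$

**Step 1: one vector for each chain.** A *chain* is a nonempty sequence $\sigma$ of at most $\ell$ distinct indices, and $\#\sigma$ is its length. For a chain ending in $i$, we define a nonzero vector $u_\sigma\in U_i$ that depends only on the claims in $\sigma$. We start with
$$u_{(i)}=P_ie_i/|P_ie_i| .$$

Suppose that $u=u_\sigma$ is defined, $\#\sigma<\ell$ and $j\notin\sigma$. Abbreviate $e=e_j$ and $X=X_j$, and proceed as follows.

1. Choose a subspace $G$ of dimension $\nu-1$ orthogonal to $u$ and to all $e_i$, $i\in\sigma$.
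2. Let $\bar e$ be the orthogonal projection of $e$ onto $\mathbb Ru\oplus G$, and put $w=(u\cdot e)\,\bar e/|\bar e|^2$.
3. Choose a subspace $G'$ of dimension $\nu-1$ orthogonal to $e$, to $\bar e$, and to all $e_i$, $i\in\sigma$.
4. Let $z$ be the shortest vector in $G'$ with $X^\top(w+z)=0$, and put $u_{\sigma j}=w+z$.

Both subspaces exist, because each must be orthogonal to at most $\ell+1$ vectors. We choose them by a fixed measurable rule from those vectors alone. The vector $z$ exists because $X^\top$ agrees on $G'$ with the Gaussian map $Z^\top$ of (3), and $\nu-1\ge d$.

Let $\phi$ be the angle between $\bar e$ and the line $\mathbb Ru$, so that $0<\cos\phi<1$. Then $w\in(\cos^2\phi)\,u+G$ and $w\cdot e=u\cdot e$. The orthogonality conditions give
$$u_{\sigma j}\cdot e_j=u_\sigma\cdot e_j,\qquad u_{\sigma j}\cdot e_i=(\cos^2\phi)\;u_\sigma\cdot e_i\quad(i\in\sigma).\tag{10}$$
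Extending a chain thus preserves the value on the new claim and strictly shrinks the nonzero values on all earlier ones.

**Step 2: the law of one extension.** Condition on the claims in $\sigma$. Then $\bar e$ is standard Gaussian in a space of dimension $\nu$. So $\phi$ has the law of $\phi_\nu$, the length $|\bar e|$ has the law of $\chi_\nu$, and the two are independent. Also,
$$|w|=|u|\cos\phi,\qquad|w\cdot e|=|w|\,|\bar e| .$$

Now condition on $e$ as well. By (3), the equation defining $z$ is
$$Z^\top z=-(w\cdot e)\,b-Z^\top w .$$
Since $w\perp G'$, the standard Gaussian vector $g=Z^\top w/|w|$ is independent of the restriction of $Z^\top$ to $G'$. The Fact, the symmetry of $g$, and $z\perp w$ give
$$\frac{|u_{\sigma j}|^2}{|u_\sigma|^2}\ \overset{\text{law}}=\ \cos^2\phi\left(1+\frac{\big|g+|\bar e|\,b\big|^2}{\chi^2_{\nu-d}}\right).$$
Compare this with (4). Given the claims in $\sigma$, the variable $\ln(|u_{\sigma j}|/|u_\sigma|)$ has exactly the law of $W_\nu$, with the misfit of claim $j$.

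**Step 3: chains of full length have no conflicts.** Fix $\sigma$ of length $\ell$ and $j\notin\sigma$. Given the claims in $\sigma$, the variable $\ln(|u_\sigma\cdot a_j|/|u_\sigma|)$ has the law of $W_n$. Since chains start with a unit vector, $\ln|u_\sigma\cdot a_j|$ is a sum of $\ell$ independent terms. By Lemma 2(1), each is stochastically dominated by $W_\nu$ with misfit $\rho$. Markov's inequality and (9) give
$$\Pr(|u_\sigma\cdot a_j|\ge1)\le(2c\cdot2^\ell/\kappa)^\ell .$$

There are at most $K^{\ell+1}$ pairs $(\sigma,j)$. The hypothesis implies $K\le2^c$ and
$$K\cdot2c\cdot2^\ell/\kappa\le2^{\ell-2-3\sqrt c}\le2^{-\sqrt{2c}} .$$
So, outside an event of probability at most $2^{c}\,2^{-\ell\sqrt{2c}}\le2^{-c}$,
$$|u_\sigma\cdot e_j|<|P_je_j|=u_{(j)}\cdot e_j\qquad(\#\sigma=\ell,\ j\notin\sigma).\tag{11}$$

**Step 4: selecting the witnesses.** Assume (11). For $\varepsilon>0$, put
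$$\tilde u_\sigma=(1+\varepsilon)^{\#\sigma}u_\sigma,\qquad H_j=\max_\sigma|\tilde u_\sigma\cdot e_j|>0 .$$
We claim that for small $\varepsilon$, every chain attaining $H_j$ ends in $j$. Let $\sigma$ end elsewhere, with $u_\sigma\cdot e_j\neq0$. There are three cases.

- If $j\in\sigma$, then by (10) the prefix ending in $j$ has a strictly larger value at $\varepsilon=0$.
- If $j\notin\sigma$ and $\#\sigma=\ell$, then by (11) the chain $(j)$ has a strictly larger value at $\varepsilon=0$.
- If $j\notin\sigma$ and $\#\sigma<\ell$, then by (10) the chain $\sigma j$ has a strictly larger value for every $\varepsilon>0$.

The finitely many inequalities in the first two cases persist for small $\varepsilon$, which proves the claim.

For each $i$, let $u_i=\tilde u_\sigma$ for a chain attaining $H_i$. That chain ends in $i$. Hence $u_i\in U_i$, and $|u_i\cdot e_j|<H_j$ for $j\neq i$. So (1) holds with $S_i=\{u_i\}$ and $t_i=1/H_i$. Every change of the error vector of claim $i$ is orthogonal to $u_i$, and Lemma 1 proves part (a). $\square$

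#### B.3.2 Excluding All Norms

**Lemma 3.** *Take $K$ independent linear regression claims with designs of full rank and standard Gaussian error vectors. Suppose that for each $i$ there is a fixed set $I_i\not\ni i$ of at least $K'\ge c$ indices such that, given $U_i$,*
$$\Pr(|v\cdot a_j|>1)\ge\lambda\qquad\text{for all }j\in I_i\text{ and all unit }v\in U_i .$$
*Then some norm makes every $p_i^*$ a local minimizer with probability at most $(2\mathrm eK)^{c+1}\mathrm e^{-\lambda(K'+1)}$.*

*Proof.* Suppose that such a norm exists. By convexity the minima are global. Choose $i$ with the largest $\|a_i\|$. The flat $a_i+U_i^\perp$ misses the open norm ball of radius $\|a_i\|$, so it lies in a hyperplane that misses this ball. The unit normal $v$ of the hyperplane belongs to $U_i$. Every $a_j$ lies in the closed ball, so
$$|v\cdot a_j|\le|v\cdot a_i|=|v\cdot P_ia_i|\le1 .$$
Thus, for some $i$, the set
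$$\mathcal P_i=\{v\in U_i:\ |v\cdot a_j|\le1\text{ for all }j\in I_i\}$$
contains a unit vector. This event no longer involves the norm.

Fix $i$ and condition on $U_i$. The vectors $P_ia_j$, $j\in I_i$, span $U_i$, so $\mathcal P_i$ is a polytope. If it contains a unit vector, it has a vertex of length at least $1$. A vertex solves $c$ linearly independent equations $v\cdot a_j=\pm1$, and there are at most $(2K)^c$ such systems.

Fix a system and condition on its $c$ claims. If its unique solution has length at least $1$, it satisfies the remaining constraints with probability at most $(1-\lambda)^{K'-c}$. The total probability is therefore at most
$$K(2K)^c(1-\lambda)^{K'-c}\le(2\mathrm eK)^{c+1}\mathrm e^{-\lambda(K'+1)}.\qquad\square$$

We also use the elementary inequality
$$(4^rt)^r\mathrm e^{-t}\le\mathrm e^{-r^2}\qquad(r\ge3,\ t\ge4r^2).\tag{12}$$
Its left side decreases in $t$. At $t=4r^2\le4^r$ it is at most $(16/\mathrm e^4)^{r^2}$, and $16<\mathrm e^3$.

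To prove part (b), apply Lemma 3 with $K'=K-1$ and $\lambda=1/(\sqrt{2n}\,\kappa)$, as Lemma 2(1,2) permits. Put $t=\lambda K\ge4n^2$. Since $\kappa\le2^{n-2}$, we have $2\mathrm eK\le4^nt$. As $c+1\le n$, inequality (12) with $r=n$ finishes the proof. $\square$

### B.4 Proof of Theorem 3

**Part (a).** Fix the covering subspaces before the noise is drawn. For each subspace of claim $i$, let $P$ project onto its orthogonal complement, and put $Pe_i/|Pe_i|^2$ into $S_i$. Each of these vectors has inner product $1$ with $e_i$. Give the directed edge $i\to j$, $i\neq j$, the weight
$$A_{ij}=\max_{u\in S_i}|u\cdot e_j| .$$

Suppose that the product of the weights around every directed cycle is less than $1$. This remains true after multiplying all weights by some $1+\varepsilon>1$. Let $t_i\ge1$ be the largest product of enlarged weights along a walk starting at $i$, the empty walk included. Then $t_i\ge(1+\varepsilon)A_{ij}t_j$, so (1) holds and Lemma 1 gives joint deniability.

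It remains to bound the probability of a bad cycle. Fix a cycle of length $k\ge2$, number its claims modulo $k$, and fix one covering subspace for each. Let $U_j$ be its complement, with projector $P_j$. Put $v_j=P_je_j/|P_je_j|$ and $a_j=e_j/|P_je_j|$. After a cyclic shift of the denominators, the product for these subspaces is
$$\prod_j|v_{j-1}\cdot a_j| .$$

Write $v_{j-1}=\alpha v'+\beta v''$ with unit vectors $v'\in U_j$, $v''\perp U_j$ and $\alpha^2+\beta^2=1$. By Cauchy–Schwarz,
$$|v_{j-1}\cdot a_j|^2\le r_j^2+T_j^2,\qquad r_j=v'\cdot v_j,\qquad T_j=\frac{v''\cdot e_j}{|P_je_j|}.$$
The inequality of arithmetic and geometric means gives
$$4(1-r_j^2)(r_j^2+T_j^2)\le(1+T_j^2)^2 .$$
With $s=c/2-1>0$, we conclude that
$$|v_{j-1}\cdot a_j|^s\le2^{-s}(1+T_j^2)^s(1-r_j^2)^{-s/2}.\tag{13}$$

Given all $v_j$, the $T_j$ are independent, each with density $\pi^{-1/2}\gamma(\frac c2)(1+T^2)^{-(c+1)/2}$. Each $r_j$ has density $\pi^{-1/2}\gamma(\frac{c-1}2)(1-r^2)^{(c-3)/2}$ on $(-1,1)$. Both leading constants are at most $\sqrt{c/(2\pi)}$, so
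$$\mathbb E(1+T_j^2)^s\le2\sqrt{c/(2\pi)},\qquad\mathbb E(1-r_j^2)^{-s}\le\pi\sqrt{c/(2\pi)} .$$

Finner's inequality [8] states that if each of several independent variables occurs in at most two of the nonnegative functions $F_j$, then $\mathbb E\prod_jF_j\le\prod_j(\mathbb EF_j^2)^{1/2}$. It applies here because the $v_j$ are independent and $r_j$ depends only on $v_{j-1}$ and $v_j$. Integrating (13) first over the $T_j$ and then over the $v_j$ gives
$$\mathbb E\prod_j|v_{j-1}\cdot a_j|^s\le\Big(2^{1-s}\sqrt\pi\,\big(c/(2\pi)\big)^{3/4}\Big)^k\le\big(2c^{3/4}2^{-c/2}\big)^k .$$

There are at most $(KN)^k/k$ choices of a cycle with its subspaces. Put $x=2c^{3/4}2^{-c/2}KN$. We may assume $2x^2<1$, since otherwise the assertion is empty. By Markov's inequality, a bad cycle exists with probability at most
$$\sum_{k\ge2}\frac{x^k}k\le\frac{x^2}{2(1-x)}\le2x^2=8c^{3/2}(KN)^22^{-c}.$$

For the local statement, use the column space of the Jacobian $M_i$ of the error map as the only subspace of claim $i$. By Lemma 1, the error at $p_i^*+\Delta$ has norm at least $\|e_i\|+\delta|M_i\Delta|-o(|\Delta|)$. Since $M_i$ is injective, this exceeds $\|e_i\|$ for small $\Delta\ne0$.

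**Part (b).** Since $2c\le n$, there are orthogonal subspaces $U,U'$ of dimension $c$. Give $\lfloor K/2\rfloor$ claims a design with column space $U^\perp$, and give the others a design with column space $U'^\perp$. Let $I_i$ be the group not containing $i$.

For $j\in I_i$ and a unit vector $v\in U_i$, the variables $v\cdot e_j$ and $|P_je_j|$ are independent. By (7),
$$\Pr(|v\cdot a_j|>1)=\Pr\big(\sin\phi_{c+1}<2^{-1/2}\big)\ge\lambda:=\frac{2^{-c/2}}{\sqrt{2c+2}} .$$
Put $t=\lambda K/2$. Then $t\ge4(c+1)^2$ and $2\mathrm eK\le4^{c+1}t$. Apply Lemma 3 with $K'=\lfloor K/2\rfloor$, and then (12) with $r=c+1$. $\square$

### B.5 Proofs of Corollaries 1 and 2

By (5), $R$ increases stochastically with $\rho$, so $\kappa$ is largest at $\rho=0$. There $J=0$ and $\kappa=1/\mu_n(0)$, which (8) evaluates. Stirling's formula gives, up to absolute constant factors,
$$\kappa\asymp2^n\sqrt{\frac nd}\left(\frac{n^nd^d}{(n+d)^{n+d}}\right)^{1/2},\qquad\binom{n+d}d\asymp\frac1{\sqrt d}\,\frac{(n+d)^{n+d}}{n^nd^d}.$$
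This proves Corollary 1.

For Corollary 2, a network with $m$ inputs and $h\ge1$ hidden units is
$$f(x,p)=\beta_0+\sum_{l=1}^h\beta_l\max(0,\,w_l\cdot x+\theta_l),\qquad d=h(m+2)+1 .$$
Affine half-spaces in $\mathbb R^m$ have VC dimension $m+1$. By Sauer's lemma, each unit has at most $(n+1)^{m+1}$ activation patterns on the decoy inputs, so the network has at most $(n+1)^d$.

For a fixed pattern, the prediction vectors lie in a subspace of dimension at most $h(m+1)+1\le d-1$. Adjoining the prediction vector of $p^*$ gives a subspace of dimension at most $d$ that contains all the corresponding differences $e(p)-e(p^*)$. Every claim is therefore $(n+1)^d$-covered, and Theorem 3(a) applies. $\square$
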